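# A parallel algorithm for graph isomorphism in time $n^{1/2+\varepsilon}$ using a quasipolynomial number of processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham, Palem and Rao stated that Graph Isomorphism (GI) can be solved in polynomial parallel time with a quasipolynomial number of processors. We prove that sublinear time suffices. For every fixed $\varepsilon\in(0,1]$, isomorphism of arbitrary $n$-vertex graphs can be decided deterministically in parallel time $O(n^{1/2+\varepsilon})$ with $\exp((\log n)^{O(1/\varepsilon)})$ processors. The same bounds hold for String Isomorphism and Coset Intersection in arbitrary permutation groups of degree $n$. The proof replaces three sequential parts of Babai's algorithm: Luks's orbit-by-orbit recursion, Weisfeiler–Leman refinement, and the step-by-step growth of local certificates.

## 1 Introduction

### 1.1 Overview

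The Graph Isomorphism problem asks whether some bijection between the vertex sets of two graphs preserves adjacency. Luks [14] solved it in polynomial time for graphs of bounded degree. Babai [2] solved it in quasipolynomial time for all graphs; see also [10]. Recent preprints of Hajiaghayi and JafariRaviz lower the sequential time to $n^{O(\log n)}$ and then to $n^{o(\log n)}$ [8, 9].

Less is known about parallel time. Polylogarithmic time suffices for restricted classes, such as graphs with bounded color classes [15], bounded eigenvalue multiplicity [3] or bounded treewidth [7]. For general graphs, a result of Levet [13], rescaled to $n$ vertices, gives circuits of depth $n^2(\log n)^{O(1)}$ and size $2^{O(n)}$. The closest work is that of Pham, Palem and Rao [17]. Their main theorem gives polynomial time, with an unspecified exponent, on a quasipolynomial number of processors. We know of no earlier sublinear time bound for general graphs with that many processors.

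### 1.2 Result

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. A deterministic PRAM can decide whether two $n$-vertex graphs are isomorphic, and find the coset of all isomorphisms, in time $O(n^{1/2+\varepsilon})$ with $\exp((\log n)^{O(1/\varepsilon)})$ processors.*

We prove a more general statement. For a group $G$ acting on a set $\Omega$ and strings $x,y$ indexed by $\Omega$, put
$$\mathrm{Iso}_G(x,y)=\{g\in G: x(\omega)=y(\omega^g)\text{ for all }\omega\in\Omega\},\qquad \mathrm{Aut}_G(x)=\mathrm{Iso}_G(x,x).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. Suppose we are given generators of $G\le \mathrm{Sym}(V)$ with $|V|=n$, their images in an action of $G$ on a set $\Omega$ of size $N$, and strings $x,y:\Omega\to\{1,\dots,2N\}$. A deterministic PRAM can compute $\mathrm{Iso}_G(x,y)$ in time $O(\sqrt n\,(n+N)^{\varepsilon})$ with $\exp((\log(n+N))^{O(1/\varepsilon)})$ processors.*

The framework is that of Luks and Babai. Local certificates, the Unaffected Stabilizers Theorem, the Design Lemma and Split-or-Johnson are due to Babai [2]. Linking nonabelian simple factors in parallel goes back to Luks [15]. Random orders were used to shorten sequential processes by Karp, Upfal and Wigderson [12] and by Anari, Gao and Rubinstein [1]. We also use Borůvka's merging of components, and hubs in the manner of Ullman and Yannakakis [19].

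We use no result of [17]. That paper relies on a logarithmic-time simulation of color refinement with polynomially many processors, which would imply $\mathrm P=\mathrm{NC}$ by a theorem of Grohe [6].

Section 2 collects the tools. Section 3 lists the bottlenecks, removes them one at a time and assembles the algorithm. Section 4 discusses what remains open.

## 2 Preliminaries

Logarithms are binary. Let $L=\Theta(\log(n+N))$ be an integer, larger than a suitable constant, with $2^L\ge(n+N)^3$. Let $t$ be the least power of two with $t\ge 2L^{12/\varepsilon}$, and put
$$k=L^9,\qquad K=2k,\qquad d=t^2L^{12}.$$
These parameters keep their values in recursive calls.

### 2.1 Combinatorial techniques: individualization and twins

A construction is *canonical* if every isomorphism between two inputs carries the first output to the second. Colors are always named jointly for the two inputs.

When a construction chooses some points, we *individualize* them: we try all choices for both inputs in parallel. Once a successful choice for the first input is fixed, every isomorphism carries it to one of the choices tried for the second.

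Suppose the tuples of at most $K$ distinct elements of a set are colored. Two elements are *twins* if their transposition preserves the coloring. This is an equivalence relation.

### 2.2 Group theoretic techniques: giants and supports

Groups act on the right, and cosets are right cosets. We write $A_o$ for the stabilizer of $o$ in $A$, and $A^X$ for the group induced on $X$. A *section* is a quotient of a subgroup. We call $A$ a *giant on $X$* if it acts on $X$ and $A^X\ge\mathrm{Alt}(X)$. We use this term only when $L^2\le|X|\le 2^L$.

**Fact 3** (Cameron [4], Maróti [16]). *A primitive group of degree at most $2^L$ has order $2^{O(L^2)}$, or lies between $\mathrm{Alt}(j)^r$ and $\mathrm{Sym}(j)\wr\mathrm{Sym}(r)$ for some $j$ and some $r\le L$.*

Thus the non-alternating composition factors of a group of degree at most $2^L$ have order $2^{O(L^2)}$. For $j\ge L^3$, such a group has a section $\mathrm{Alt}(j)$ exactly when it has an alternating composition factor of degree at least $j$.

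An *object* is an element of an orbit of length at most $2^L$, in any action of the group at hand.

**Fact 4** ([5, Theorems 5.2A and 5.2B]). *Let $A$ be a giant on $X$ and let $o$ be an object. There is a unique $S\subseteq X$ with $|S|\le L$ such that $A_o$ preserves $S$ and $(A_o)^X\ge\mathrm{Alt}(X\setminus S)$.*

We call $S$ the *support* of $o$. The object is *affected* if $S\ne\emptyset$.

**Fact 5** (Unaffected Stabilizers Theorem [2]). *Let $A$ be a giant on $X$, acting also on a set whose orbits have length at most $2^L$. The subgroup fixing all unaffected elements of that set is a giant on $X$.*

We also use Scott's lemma [18]: a subdirect product of nonabelian simple groups is a direct product of diagonal subgroups on disjoint sets of coordinates.

**Lemma 6.** *Let $|\Gamma|\le 2^L$.*

*(a) Let $A$ be a giant on $X$ and act on $\Gamma$, where $|\Gamma|<2|X|$. If some element of $\Gamma$ is affected, there is exactly one $A$-invariant injection $X\to\Gamma$.*

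*(b) If $P\le\mathrm{Sym}(\Gamma)$ has a section $\mathrm{Alt}(j)$ with $j>\max(|\Gamma|/2,L^2)$, then $P$ is a giant on an orbit of length at least $j$.*

*Proof.* (a) An element with a support of size $s\ge1$ has an orbit of length at least $\binom{|X|}{s}$, so $s=1$. Taking supports maps this orbit onto $X$ with fibers of equal size, hence bijectively. Only one orbit can have length $|X|$, and a giant has trivial centralizer in $\mathrm{Sym}(X)$. This gives uniqueness.

(b) Let $Y\le P$ map onto $\mathrm{Alt}(j)$. By Fact 5 some element of $\Gamma$ is affected. By (a), $Y$ induces $\mathrm{Alt}(X)$ on an orbit $X$ of length $j$. So does the kernel of $Y$ on the fewer than $j$ other points, whence $\mathrm{Alt}(X)\le P$. Any two $P$-images of $X$ meet, so the conjugates of $\mathrm{Alt}(X)$ generate the alternating group on a $P$-orbit. ∎

### 2.3 Parallel computing and the PRAM model

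We use a deterministic CRCW PRAM with words of polylogarithmic length. A step is *routine* if it takes time $t^{O(1)}$ on $\exp(t^{O(1)})$ processors. Running an NC algorithm on an input of size $\exp(t^{O(1)})$ is routine.

**Fact 7** (Babai, Luks and Seress [3]; Kantor, Luks and Mark [11]). *For a permutation group given by generators, the following can be computed in NC:*

- *orbits, block systems, the order, constructive membership, and a generating set of size polynomial in the degree;*
- *normal closures, pointwise stabilizers and Sylow subgroups;*
- *a normal series whose quotients are direct products of simple groups, together with these simple groups and the natural actions of the alternating ones.*

Kernels and preimages under explicit actions are therefore routine. So are stabilizers and transporters of elements of an explicitly listed orbit, and the smallest coset containing given cosets.

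### 2.4 Babai's algorithm

Babai's algorithm computes $\mathrm{Iso}_G(x,y)$, which is empty or a coset of $\mathrm{Aut}_G(x)$. Following Luks, it treats the orbits of $G$ one after another and enumerates small primitive quotients. When it meets a large alternating quotient, it computes *local certificates* by solving the problem on growing subsets of $\Omega$. These give either automorphisms of $x$ or a canonical structure on the natural domain of the quotient. The Design Lemma and Split-or-Johnson turn that structure into a partition or a Johnson scheme.

One passes from a coset to its group by the identity
$$\mathrm{Iso}_{H\rho}(x,y)=\mathrm{Iso}_H(x,y^{\rho^{-1}})\rho .$$
We call this *translating*. Everything already computed from $y$ is translated with it.

## 3 Parallel Graph Isomorphism algorithm

### 3.1 Identifying the bottlenecks

Independent branches only cost processors. Time is spent in three places.

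1. **The chain rule.** Each orbit is solved inside the group left by the previous orbits. Section 3.2 solves them in advance and corrects the answers as the group shrinks.
2. **Refinement.** Split-or-Johnson uses stable Weisfeiler–Leman colorings. Section 3.3 gives a routine version that needs no refinement.
3. **Local certificates.** The subset on which a certificate is computed may grow many times. Section 3.4 always works on the largest alternating factors. Growth then forces a matching between two factors, and such matchings can be followed by doubling.

### 3.2 Parallelization of the chain rule

**Lemma 8.** *Let $W$ have degree at most $2^L$ and no section $\mathrm{Alt}(d+1)$. It is routine to order its domain so that every interval has $\exp(t^{O(1)})$ images under $W$, and to list these images.*

*Proof.* Take a maximal chain of block systems in each orbit. The blocks form a forest of depth at most $L$. Order its leaves depth first. The stabilizer of a block is primitive on the children of that block, and by Fact 3 it induces a group of order $\exp(t^{O(1)})$ on them.

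An initial segment is a union of orbits and of children of the blocks on one path. The subgroup fixing all those children has index $\exp(t^{O(1)})$, and a stabilizer chain gives a transversal. Every interval is a difference of two initial segments. ∎

**Theorem 9.** *Let $W\le\mathrm{Sym}(V)$ be a given group with no section $\mathrm{Alt}(d+1)$. Two cosets in $W$ can be intersected on $\exp(t^{O(1)})$ processors in time*
$$T_\cap=t^{O(1)}\,(3+\log t)^{\lceil\log_t n\rceil}\sqrt n .$$

*Proof.* Order $V$ by Lemma 8. Starting with $V$, cut each interval $I$ with $|I|>1$ into $t$ nearly equal intervals $I_1,\dots,I_t$, some possibly empty. Let $W(I)$ be the group induced on $I$ by its stabilizer in $W$.

For $H\le W(I)$, let $H^\circ$ be the subgroup preserving every $I_i$. Put $\mu_I(H)=0$ if $|I|\le1$, and otherwise
$$\mu_I(H)=\log|H|+\sum_{i=1}^t\mu_{I_i}\big((H^\circ)^{I_i}\big).$$
For a coset, $\mu_I$ means $\mu_I$ of its group. The *gap* between nonempty cosets $A\supseteq B$ is $\mu_I(A)-\mu_I(B)$. It is $0$ if $A=B$ and at least $1$ otherwise. Also $\mu_V\le nL^2$.

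For a coset $R$ in a direct power $W(I)^p$, put $D(R)=\{g:(g,\dots,g)\in R\}$. The procedure below always returns a subset of $D(R)$. We will show that it returns all of $D(R)$ whenever $\emptyset\ne D(R)\subseteq A$ with gap at most $\tau$. Then $\mathrm{Diag}(V,A,A\times B,nL^2)$ returns $A\cap B$.

Let $\pi(0),\dots,\pi(t-1)$ be an ordering of the indices $1,\dots,t$. At time $0$ all indices are *due*. At time $j>0$ the due indices are $\pi(j),\dots,\pi(j+2^e-1)$, where $2^e$ is the largest power of two dividing $j$. These indices were last due at time $j-2^e$.

> **Algorithm** $\mathrm{Diag}(I,A,R,\tau)$
>
> **Input:** cosets $A\subseteq W(I)$ and $R\subseteq W(I)^p$, and an integer $\tau\ge0$.
>
> 1. If $\tau=0$ or $|I|\le1$, return $A$ if $A\subseteq D(R)$, and $\emptyset$ otherwise.
> 2. Branch over all images of $(I_1,\dots,I_t)$ under $A$, choosing an element $\rho\in A$ that gives the image. Let $A'$ and $R'$ consist of the elements of $A\rho^{-1}$ and $R(\rho,\dots,\rho)^{-1}$ that preserve every $I_i$ in every coordinate.
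> 3. Branch over all orderings $\pi$ and all integers $0\le\tau_0,\dots,\tau_{t-1}\le\tau$ with $\sum_j\sqrt{\tau_j}\le(2+\log t)\sqrt\tau$.
> 4. Set $C\leftarrow A'\times R'$, and $B_i\leftarrow A'|_{I_i}$ for all $i$. For $j=0,\dots,t-1$:
>    - for all due $i$ in parallel, set $B_i\leftarrow\mathrm{Diag}(I_i,B_i,C|_{I_i},\tau_j)$;
>    - keep in $C$ the elements whose restriction to $I_{\pi(j)}$ is $(g,\dots,g)$ with $g\in B_{\pi(j)}$.
> 5. Each branch reports the first coordinate of $C$, multiplied by $\rho$. Return the smallest coset containing all reports.

A branch that meets an empty set stops. After Step 4 all coordinates of an element of $C$ agree, so every report lies in $D(R)$.

*Correctness.* We use induction on the height of $I$. Fix a branch of Step 2 with $D(R')\ne\emptyset$. It suffices to find a branch of Step 3 in which every recursive call is exact.

Let $\gamma_i$ be the gap between $A'|_{I_i}$ and $D(R')|_{I_i}$. By the definition of $\mu_I$, we have $\sum_i\gamma_i\le\tau$.

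For a set $S$ of indices, let $C_S$ consist of the elements of $A'\times R'$ whose coordinates agree on $I_s$ for all $s\in S$. For $i\notin S$ put $B_i(S)=D(C_S|_{I_i})$. These cosets decrease as $S$ grows, and
$$A'|_{I_i}\supseteq B_i(S)\supseteq D(R')|_{I_i}.$$
Write $S_j=\{\pi(0),\dots,\pi(j-1)\}$. In an exact run, a call at time $j>0$ passes from $B_i(S_{j-2^e})$ to $B_i(S_j)$. Let $g_j$ be the sum of the gaps of the calls at time $j$ in such a run. Then $g_j\le\tau$ for all $j\ge0$.

Choose $\pi$ uniformly at random. Let $\varphi_i(j)$ be the average of $\mu_{I_i}(B_i(S))$ over the $j$-element sets $S\not\ni i$. This function is nonincreasing in $j$ and drops by at most $\gamma_i$ in total. For $j>0$,
$$\mathbb E\,g_j=\frac{2^e}{t}\sum_i\big(\varphi_i(j-2^e)-\varphi_i(j)\big).$$
A given $e$ occurs for $t/2^{e+1}$ times $j$, and their intervals $[j-2^e,j]$ are disjoint. The expectations at these times therefore sum to at most $2^e\tau/t$. By Cauchy–Schwarz, these times contribute at most $\sqrt{\tau/2}$ to $\mathbb E\sum_j\sqrt{g_j}$. Hence some $\pi$ satisfies
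$$\sum_j\sqrt{g_j}\le\sqrt\tau+\sqrt{\tau/2}\,\log t .$$
Put $\tau_j=\lceil g_j\rceil$. Since $g_j=0$ or $g_j\ge1$, we have $\tau_j\le2g_j$. So Step 3 tries this choice, and by induction all of its calls are exact.

*Complexity.* Apart from the recursive calls, all steps are routine by Lemma 8 and Fact 7. Let $T_\ell(\tau)$ be the time at height $\ell$. For $\tau\ge1$,
$$T_\ell(\tau)\le t^{O(1)}+\max\sum_{j:\,\tau_j\ge1}T_{\ell-1}(\tau_j),$$
where the maximum is over the choices in Step 3. Induction gives $T_\ell(\tau)\le t^{O(1)}(3+\log t)^\ell\sqrt\tau$. The height is at most $\lceil\log_t n\rceil$. Each level increases $p$ by one and multiplies the number of processors by $\exp(t^{O(1)})$. ∎

**Corollary 10.** *If $G\le\mathrm{Sym}(V)$ has no section $\mathrm{Alt}(d+1)$, then $\mathrm{Iso}_G(x,y)$ can be computed in time $t^{O(1)}T_\cap$ on $\exp(t^{O(1)})$ processors.*

*Proof.* Order $\Omega$ by Lemma 8 and halve it recursively. For each resulting interval $I$ and each image $I'$ of it, compute the set $C(I,I')$ of elements that map $I$ to $I'$ and $x|_I$ to $y|_{I'}$. This set is empty or a coset, and for a singleton $I$ it is routine to compute.

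If $I$ has halves $I_1,I_2$, then $C(I,I')$ is the union of the sets $C(I_1,I_1')\cap C(I_2,I_2')$ with $I_1'\cup I_2'=I'$. We compute these intersections on $V$, in $O(L)$ parallel batches. ∎

### 3.3 Split-or-Johnson without refinement

A subset of $Y$ is *balanced* if its size lies between $0.01|Y|$ and $0.99|Y|$. A *cover* of $Y$ is a family of at most $0.99|Y|$ subsets, each of size at most $0.99|Y|$, whose union is $Y$. The next lemma replaces the Design Lemma.

**Lemma 11.** *Let $1000K\le|Y|\le2^L$. Suppose the tuples of at most $K$ distinct elements of $Y$ are colored, and no twin class has more than $0.99|Y|$ elements. After individualizing at most $K$ points, it is routine to find a canonical cover.*

*Proof.* A balanced set and its complement form a cover, so we stop whenever we find a balanced set.

For a $(K-1)$-tuple $a$, classify the points $u\notin a$ by the list of colors of the tuples formed from $u$ and entries of $a$. If no class exceeds $0.99|Y|$, then one class, or an initial union of classes in the order of the colors, is balanced. Otherwise let $R(a)$ be the set of points outside both $a$ and the large class. For shorter tuples put $R(a)=\bigcup_{v\notin a}R(av)$. We may assume that each $R(a)$ is *small* (below $0.01|Y|$) or *large* (above $0.99|Y|$).

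Suppose $R(\emptyset)$ is small, and let $u,v\notin R(\emptyset)$. In a tuple containing $u$ but not $v$, replacing $u$ by $v$ keeps the color: extend the other entries to a $(K-1)$-tuple that avoids both. In a tuple containing both, we can exchange them by three such replacements, using a third point outside $R(\emptyset)$. So $Y\setminus R(\emptyset)$ lies in one twin class, a contradiction.

Hence we can choose a longest $a$ with $R(a)$ large. Draw an arc from each $v\notin a$ to each point of $R(av)$. There are no loops, and out-degrees are below $0.01|Y|$. At most $0.04|Y|$ points have in-degree above $|Y|/4$. Delete the arcs into them and forget directions. The resulting graph has degrees at most $0.26|Y|$ and at most $0.05|Y|$ isolated points.

If no component exceeds $|Y|/2$, the nontrivial components and the set of isolated points form a cover. Otherwise choose $v$ in the large component, and let $r$ be the largest radius for which the ball $B_r(v)$ has at most $|Y|/2$ points. The closed neighborhoods of the points of $B_r(v)$, together with $Y\setminus B_{r+1}(v)$, form a cover. ∎

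A *pattern* on a set is a structure whose isomorphisms to every other pattern in use are known explicitly, as a coset or the empty set. Subsets and partitions are examples.

**Lemma 12.** *Let $d/2\le\nu=|\Gamma|\le2^{L-1}$. Suppose the tuples of at most $K$ distinct elements of $\Gamma$ are colored, and no twin class exceeds $0.99\nu$. After $O(KL)$ individualizations, it is routine to find a canonical pattern on $\Gamma$ whose automorphism group has no section $\mathrm{Alt}(j)$ with $j>0.99\nu$.*

*Proof.* We maintain a set $Y$ and subsets $D_u\subseteq Y$ for $u\in\Gamma$, such that no subset occurs for more than $0.99\nu$ indices $u$. Initially $Y=\Gamma$ and $D_u=\{u\}$. One iteration consists of the following steps.

1. If at least $0.01\nu$ indices share their subset with another index, output the partition of $\Gamma$ by the value of $D_u$. No class exceeds $0.99\nu$, there are at most $0.99\nu$ singletons, and there are at most $\nu/2$ other classes. So this pattern is as required.

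2. If $|Y|<1000K$, individualize all of $Y$. This orders the indices whose subsets are unique. Output the first $\lfloor\nu/2\rfloor$ of them, as a subset of $\Gamma$.

3. If $\{u:w\in D_u\}$ is balanced for some $w\in Y$, choose such a $w$ and output that set. Otherwise, for each $w$ lying in most of the $D_u$, reverse its membership in all of them. Now every $w$ lies in fewer than $0.01\nu$ of the $D_u$.

   Call $B\subseteq Y$ *popular* if it meets at least $0.01\nu$ of the $D_u$. *Restricting* to a popular $B$ means replacing $Y$ by $B$ and $D_u$ by $D_u\cap B$. This preserves the invariant.

4. In the first iteration, use the given coloring of $Y$. In later iterations, color each tuple by the number of $u$ for which $D_u$ contains it. If no twin class exceeds $0.99|Y|$, obtain a cover $\mathcal B$ from Lemma 11. If some member of $\mathcal B$ is popular, choose one and restrict to it. If not, replace $Y$ by $\mathcal B$, and $D_u$ by the set of members that it meets. Every value then occurs fewer than $0.01\nu$ times. In either case, start the next iteration.

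5. Otherwise let $T$ be the large twin class. If $Y\setminus T$ is popular, restrict to it and start the next iteration. If not, output the labeling $u\mapsto D_u$ of the set $\Gamma^*$ of indices whose subset is unique and lies in $T$.

Each iteration multiplies $|Y|$ by at most $0.99$, so there are $O(L)$ iterations.

It remains to check the output of Step 5. This step does not occur in the first iteration, so $|T|\le0.99\nu$. Also $|\Gamma^*|\ge0.98\nu$.

We claim that every transposition in $T$ preserves the multiset of the $D_u$. Otherwise the difference between the multiplicities before and after the transposition is a nonzero function on $2^Y$, supported on at most $2\nu$ sets. By repeated halving, some subcube defined by at most $L$ coordinates contains exactly one of these sets. So the sum of the function over that subcube is nonzero. By inclusion–exclusion, however, this sum is a combination of differences of the counts in Step 4, and these differences all vanish.

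Thus the labels of $\Gamma^*$ are exactly the subsets of $T$ of certain sizes. An isomorphism of two such patterns is a bijection that is induced on $\Gamma^*$ by a bijection between the sets $T$. These are explicit, and the automorphism group is a quotient of $\mathrm{Sym}(T)\times\mathrm{Sym}(\Gamma\setminus\Gamma^*)$. ∎

### 3.4 Parallelization of local certificates

A *small call* is an instance of the problem in Theorem 2 for a subgroup of $G$, with at most $2N/t$ positions. This subsection proves the following.

**Proposition 13.** *Let $m\ge d$ and $\theta>0.99m$ be integers. Suppose all alternating composition factors of $G^\Omega$ have degree at most $m$, and $\alpha\ge1$ of them have degree at least $\theta$. With $O(L)$ routine steps and $O(L)$ parallel batches of small calls, we can find $F\le\mathrm{Aut}_G(x)$ and cosets $H_i\rho_i\subseteq G$ such that*
$$\mathrm{Iso}_G(x,y)=F\cdot\bigcup_i\mathrm{Iso}_{H_i\rho_i}(x,y)$$
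*and each $H_i^\Omega$ has at most $2\alpha/3$ alternating composition factors of degree at least $\theta+2K$. The number of calls and the number of cosets are $\exp(t^{O(1)})$.*

#### 3.4.1 Factors and atoms

Fix a normal series $G^\Omega=J_0\ge\dots\ge J_r=1$ as in Fact 7. A *factor* is a simple direct factor $b$ of some $J_i/J_{i+1}$ that is alternating of degree at least $L^2$. Its natural domain $\Gamma_b$ is its set of point stabilizers, which we call *atoms*. The group $G$ acts on factors and atoms by conjugation, and $G_b$ is a giant on $\Gamma_b$.

A *block of level $i$* is an orbit of $J_i$ on $\Omega$. A factor $b$ of $J_i/J_{i+1}$ permutes the blocks of level $i+1$, so each such block $\beta'$ has a support in $\Gamma_b$. Let $\Sigma(\beta')$ be the union of these supports over the factors of $J_i/J_{i+1}$. Let $\sigma(\omega)$ be the union of the sets $\Sigma(\beta')$ over the blocks $\beta'\ni\omega$. Both maps commute with the action of $G$.

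**Lemma 14.** *(a) We have $|\sigma(\omega)|\le\log N$, and every atom lies in some $\sigma(\omega)$. Hence at most $NL/j$ factors have degree at least $j$.*

*(b) Let $A\le G$ be a giant on a set $X$ with $|X|\ge k$. Let $\beta'\subseteq\beta$ be blocks of consecutive levels, with $\beta$ unaffected. Then every factor meeting $\Sigma(\beta')$ is unaffected. If $\beta'$ is affected, so is some atom of $\Sigma(\beta')$.*

*In particular, if $\omega$ is affected, then $\sigma(\omega)$ contains an affected atom of an unaffected factor.*

*Proof.* Let $\beta'\subseteq\beta$ have levels $i+1$ and $i$, and write $\Sigma=\Sigma(\beta')$.

(a) The $J_i$-orbit of $\Sigma$ has length $\prod_b\binom{|\Gamma_b|}{|\Sigma\cap\Gamma_b|}\ge2^{|\Sigma|}$. So $|\beta|/|\beta'|\ge2^{|\Sigma|}$, and multiplying over the levels bounds $|\sigma(\omega)|$. The preimage of a factor $b$ in $J_i$ acts faithfully on $\Omega$, so by Fact 5 it affects some $\omega$. Then $\sigma(\omega)$ meets $\Gamma_b$. Transitivity on $\Gamma_b$ gives the claim for every atom.

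(b) The factors meeting $\Sigma$ are those that move $\beta'$. They are normal in $J_i/J_{i+1}$, so they depend only on $\beta$. Thus $A_\beta$ permutes these at most $L$ factors. A subgroup of index at most $L$ in a giant is a giant, so they are unaffected.

Suppose all atoms of $\Sigma$ are unaffected. By Fact 5, the subgroup $E\le A$ fixing $\beta$ and each atom of $\Sigma$ is a giant on $X$. Let $\mathcal B$ be the set of blocks $\beta''\subseteq\beta$ of level $i+1$ with $\Sigma(\beta'')=\Sigma$. The setwise stabilizer of $\Sigma$ in $J_i$ induces a transitive group $Q$ on $\mathcal B$, and $E^{\mathcal B}$ normalizes $Q$.

We bound $|Q|$. Each $\mathrm{Alt}(\Gamma_b\setminus\Sigma)$ acts trivially on $\mathcal B$, so the factors contribute at most $L!$. Every other simple direct factor of $J_i/J_{i+1}$ has order at most $2^{L^3}$. Some product of at most $L$ simple direct factors is already transitive on the blocks of level $i+1$ in $\beta$, since a factor that enlarges the orbits at least doubles them. The product of the remaining ones centralizes it, and so induces a group of order at most $N$. Hence $\log|Q|=O(L^4)$.

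It follows that $|E^{\mathcal B}|\le N\,|\mathrm{Aut}(Q)|\le2^{O(L^8)}<k!/2$. The kernel of $E$ on $\mathcal B$ is therefore a giant on $X$, and $\beta'$ is unaffected.

For the last assertion, take the affected block containing $\omega$ of least level. Blocks of level $0$ are unaffected. ∎

Let $\mathcal A$ be the set of factors of degree at least $\theta$. Let $M$ be the kernel of $G$ on $\mathcal A$, and $M_1$ its kernel on the atoms of these factors. Call $a\in\mathcal A$ *isolated* if some subgroup of $M$ induces $\mathrm{Alt}(\Gamma_a)$ and fixes all other atoms of $\mathcal A$.

**Lemma 15.** *For any threshold $\theta\ge L^3$, the group $M_1^\Omega$ has no section $\mathrm{Alt}(\theta)$, and at most $2L|\mathcal A|/\theta$ members of $\mathcal A$ are not isolated.*

*Proof.* The image of $M_1^\Omega\cap J_i$ in $J_i/J_{i+1}$ is normal and contains no member of $\mathcal A$. This gives the first claim.

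By Lemma 14(a), applied to the action on $\mathcal A$, the group $G/M$ has at most $L|\mathcal A|/\theta$ alternating composition factors of degree at least $\theta$. So $M/M_1$ has at least $(1-L/\theta)|\mathcal A|$ of them. Each $M^{\Gamma_b}$ is normal in a giant, and is therefore trivial or a giant. By Scott's lemma, the commutator subgroup of $M/M_1$ is a product of at least $(1-L/\theta)|\mathcal A|$ diagonals on disjoint subsets of $\mathcal A$. At least $(1-2L/\theta)|\mathcal A|$ of these subsets are singletons. ∎

For the rest of Section 3.4, $m$ and $\theta$ are as in Proposition 13. For $A\le G$ and a factor $b$, the *width* $w(A,b)$ is the length of the orbit in $\Gamma_b$, longer than $m/2$, on which $A_b$ is a giant. It is $0$ if there is no such orbit. By Lemma 6(b), the width is monotone in $A$.

**Lemma 16.** *Let $A\le G$ fix a factor $a$ and be a giant on $X\subseteq\Gamma_a$, where $|X|\ge0.9m$. Let $a=b_0,\dots,b_s=b$ be factors such that each $A_{b_{i-1},b_i}$ preserves a matching of at least $0.9m$ pairs between $\Gamma_{b_{i-1}}$ and $\Gamma_{b_i}$. Let $X'$ be $X$ without the support of $b$. Then there is a unique $A_b$-invariant injection $X'\to\Gamma_b$. In particular $w(A,b)\ge|X|-L$.*

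*Proof.* We use induction on $s$; the case $s=0$ is clear. Put $c=b_{s-1}$. Composing the injection for $c$ with the last matching gives an $A_{b,c}$-invariant injection into $\Gamma_b$, defined on at least $0.8m-2L$ points of $X'$.

The group $A_b$ is a giant on $X'$. Suppose it affects no atom of $\Gamma_b$. Then its kernel $Z$ on $\Gamma_b$ is a giant on $X'$, by Fact 5. But $Z_c$ fixes the domain of the composite injection pointwise, contrary to Fact 4. So some atom is affected, and Lemma 6(a) applies. ∎

The loss of $L$ atoms does not depend on the length of the path.

#### 3.4.2 Imposing patterns and links

A pattern on $\Gamma_a$ is *thin* if its automorphism group has no section $\mathrm{Alt}(\theta+2K)$. A *link* from $a$ to $h$ is an injection of at least $m/2$ atoms of $\Gamma_a$ into $\Gamma_h$.

For $\mathcal C\subseteq\mathcal A$, let $\Omega(\mathcal C)$ be the set of positions $\omega$ for which $\sigma(\omega)$ meets a factor in $\mathcal C$. Write $\Omega(a)=\Omega(\{a\})$. Lemma 14(a) gives $\sum_a|\Omega(a)|\le NL$ and $|\mathcal A|\le NL/\theta$. In particular, strings on $\mathcal A$ can be compared by a small call.

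**Lemma 17.** *Let $M\le G_0\le G$, and let $\mathcal S$ be a $G_0$-invariant set of isolated factors. For each of $x$ and $y$, let every $a\in\mathcal S$ carry a thin pattern or a link to a member of $\mathcal A\setminus\mathcal S$ fixed by $G_0$. Assume one of the following:*

*(i) $G_0=M$, and all members of $\mathcal A$ are isolated;*

*(ii) the links have at most $tL^2$ targets, and every $a$ carrying a link has $|\Omega(a)|\ge m^2/2$.*

*Then routine steps and two small calls find the elements of $G_0$ that carry the structures of $x$ to those of $y$. If there are any, they form a coset of a group $H$, and $H^\Omega$ has at most $|\mathcal A\setminus\mathcal S|+L|\mathcal A|/\theta$ alternating composition factors of degree at least $\theta+2K$.*

*Proof.* In case (i), the elements of $\prod_{b\in\mathcal A}\mathrm{Sym}(\Gamma_b)$ that match the structures form an explicit coset, if they exist. Indeed, on a target they need only map each of a list of subsets, the images of the links, to a prescribed subset. The image of $M$ contains $\prod_b\mathrm{Alt}(\Gamma_b)$, so membership in it is a linear condition on signs. Intersecting and taking the preimage is routine.

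In case (ii), form a string that records, for each $a\in\mathcal S$, the isomorphism class of its pattern or the target of its link. For each $a\in\mathcal S$ with $|\Omega(a)|\ge m^2/2$ and each atom $z$ of a target, it also records whether $z$ lies in the image of a link from $a$. The length of this string is at most
$$NL/\theta+(2NL/m^2)\cdot tL^2m\le N/t .$$
After one small call and a translation, $x$ and $y$ have the same string, with automorphism group $G_1\le G_0$.

For $g\in G_1$ and $a\in\mathcal S$, call a bijection $\Gamma_a\to\Gamma_{a^g}$ *admissible* if it matches the structures, given the action of $g$ on the targets. Admissible bijections exist. Both parities occur among them, except in two cases that the string recognizes. To describe these, call a class of linear orders under even permutations an *orientation*.

- The pattern has only even automorphisms. Fixing an orientation of one pattern in its isomorphism class then orients all of them.
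- The link leaves at most one atom of $\Gamma_a$ unmatched. Placing that atom last, the link determines a bijection between the orientations of $\Gamma_a$ and those of its image.

In both cases the structure selects one of two items attached to $a$, and $G_1$ permutes these items. A second small call finds the elements $g\in G_1$ that match the selections. These are exactly the elements for which every $g|_{\Gamma_a}$ has the parity of an admissible bijection.

Let $M_2\le M$ be the preimage of $\prod_{a\in\mathcal S}\mathrm{Alt}(\Gamma_a)$, with all other atoms of $\mathcal A$ fixed. Every element just found can be multiplied by an element of $M_2$ to become admissible on all of $\mathcal S$. Correct the coset representative in this way. Correct the generators in the same way, using the structures of $x$ on both sides. Add generators for the subgroup of $M_2$ preserving these structures, which is the preimage of an explicit direct product. This gives the required coset.

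It remains to count composition factors of degree at least $\theta+2K$. The action of $H$ on $\mathcal A$ has at most $L|\mathcal A|/\theta$ of them, and $(H\cap M_1)^\Omega$ has none. Pass from $H\cap M$ to $H\cap M_1$ by fixing the sets $\Gamma_b$ pointwise, one at a time, starting with those outside $\mathcal S$. Each quotient embeds in $\mathrm{Sym}(m)$, so it has at most one such factor. For $b\in\mathcal S$ it has none, because it preserves a thin pattern or fixes at least $m/2$ atoms. ∎

Known automorphisms also give patterns, by a Frattini argument. Let $F(x)\le\mathrm{Aut}_G(x)$ and $F(y)\le\mathrm{Aut}_G(y)$ be canonical subgroups. Choose Sylow $2$-subgroups $P(x)$ and $P(y)$ of them. Call an isomorphism *aligned* if it conjugates $P(x)$ to $P(y)$. By Sylow's theorem, every isomorphism is an element of $F(x)$ followed by an aligned one. So, with $F=F(x)$, the cosets in Proposition 13 need only contain the aligned isomorphisms.

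**Lemma 18.** *Let $P$ be a Sylow $2$-subgroup of $F$, and suppose $w(F,a)\ge0.8m$. The orbits of the commutator subgroup of $P_a$ form a thin pattern on $\Gamma_a$. Aligned isomorphisms preserve these patterns.*

*Proof.* Let $X$ be the orbit defining the width, and put $Q=(P_a)^X$. The group $P_a$ has index at most $2^L$ in a Sylow $2$-subgroup of $F_a$. Hence $\log|Q|\ge|X|-3L$. A $2$-group with $c$ orbits on $j$ points has order at most $2^{j-c}$, so $Q$ has at most $3L$ orbits.

On an orbit where $[Q,Q]$ fixes a point, $Q$ is regular. Such orbits contribute at most $3L^2$ to $\log|Q|$. Thus $[Q,Q]$ moves at least $|X|-3L-3L^2\ge m/2$ points, and the partition has at most $m/2$ singletons. Its classes have size at most $m/2$, since a nontrivial transitive $2$-group has a system of two blocks. So the pattern is thin. The last assertion follows from the definition. ∎

We now prove Proposition 13 in two cases. In both, we discard any branch that fails to produce the structures described or the required bound on composition factors.

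#### 3.4.3 Many factors

Assume $|\mathcal A|\ge4tL^2$. Call $\mathcal C\subseteq\mathcal A$ *light* if $|\Omega(\mathcal C)|\le N/t$, and *heavy* otherwise. We describe the construction for $x$ and run it for both strings.

**Clusters.** We build a graph on $\mathcal A$ in rounds. The *clusters* of a round are the connected components formed by the edges of earlier rounds. In round $0$ they are the singletons, and the light ones are *active*.

For an active cluster $\mathcal C$ and $c\in\mathcal C$, let $A(c,\mathcal C)$ be the subgroup of $G$ preserving $c$, $\mathcal C$ and $x|_{\Omega(\mathcal C)}$. It is found by a small call on $\mathcal A$ followed by one on $\Omega(\mathcal C)$.

If $w(A(c,\mathcal C),c)<\theta$, declare $c$ *broken*. Otherwise $A(c,\mathcal C)$ is a giant on some $X\subseteq\Gamma_c$ with $|X|\ge\theta$. Draw an edge from $c$ to every unaffected factor $b\notin\mathcal C$ that has an affected atom. By Lemma 6(a), $A(c,\mathcal C)_b$ preserves an injection $X\to\Gamma_b$, the *matching* of the edge. In particular $b\in\mathcal A$. If there is no such $b$, declare $c$ *closed*.

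A cluster of the next round is active if it is light, is a union of active clusters, and contains no broken or closed factor. It then contains at least two clusters of the current round. So the process ends within $L$ rounds, and it is canonical.

If $c$ is closed in $\mathcal C$, Lemma 14(b) shows that every affected position lies in $\Omega(\mathcal C)$. By Fact 5, the subgroup of $A(c,\mathcal C)$ fixing all positions outside $\Omega(\mathcal C)$ is a giant on $X$. It consists of automorphisms of $x$. Let $F=F(x)$ be generated by all these subgroups.

Automorphisms of $x$ permute the clusters of each round. So the stabilizer in $F$ of both ends of an edge preserves its matching. Lemma 16 now gives:

$(*)$ If the final component of $a$ contains a closed factor, then $w(F,a)\ge\theta-L$.

**Hubs.** The *cell* of a light factor is the last active cluster containing it. A heavy factor is its own cell. The cells partition $\mathcal A$. Contract each cell to a vertex.

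For a light factor $a$, let $B(a)\subseteq\mathcal A$ be the largest light ball around its cell in the contracted graph. Unless $B(a)$ is the whole component, the next ball $B^+(a)$ is heavy.

The sets $\Omega(B^+(a))$, and the sets $\Omega(a)$ for heavy $a$, each contain more than $N/t$ positions. The greedy algorithm therefore finds at most $tL$ positions that meet all of them. The members of $\mathcal A$ that meet $\sigma(\omega)$ for one of these positions $\omega$ are the *hubs*. There are at most $tL^2$ hubs. Every heavy factor is a hub, and every $B^+(a)$ contains one.

Choose the hubs for $x$, and let $G_0$ be the subgroup fixing each of them. Branch over the cosets of $G_0$ and translate. In a branch containing an isomorphism, the same hubs work for $y$. Let $\mathcal S$ be the set of isolated factors that are not hubs.

**Local groups.** Let $a\in\mathcal S$. If $B(a)$ is a whole component, put $\mathcal N(a)=B(a)$. Otherwise let $h(a)$ be the first hub in $B^+(a)$. Let $\mathcal N(a)$ be $B(a)$, together with the cell of $h(a)$ if $h(a)$ is light. In all cases $|\Omega(\mathcal N(a))|\le2N/t$.

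Color each member of $\mathcal N(a)$ by the last round in which it was in an active cluster, and leave all other factors blank. Let $A(a)\le G_0$ be the subgroup preserving $a$, this coloring and $x|_{\Omega(\mathcal N(a))}$. Two batches of small calls compute these groups. They also compute the cosets carrying the data of one factor to the data of another, for either string.

We claim that $A(a)$ permutes the active clusters of each round that lie in $\mathcal N(a)$. This is clear for round $0$. If it holds up to round $j$, then $A(a)$ permutes the edges drawn from $\mathcal N(a)$ up to that round. An active cluster of round $j+1$ in $\mathcal N(a)$ is connected by such edges. Its image therefore lies in one cluster, which is active and inside $\mathcal N(a)$ because the coloring is preserved. The same argument for the inverse gives equality.

Hence $A(a)_c\le A(c,\mathcal C)$ for every $c\in\mathcal N(a)$ and every active $\mathcal C\ni c$. So the edges drawn from $\mathcal N(a)$ satisfy the matching hypothesis of Lemma 16 for $A(a)$. These edges connect $a$ to all of $\mathcal N(a)$. They also connect $a$ to $h(a)$, since a heavy factor draws no edges.

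**The structure on $a$.** There are three cases.

1. If $w(F,a)\ge0.8m$, use the pattern of Lemma 18.

2. Otherwise, if $w(A(a),a)<\theta+2K$, use the local data of $a$ as a pattern. Its isomorphisms are the bijections of atoms induced by the cosets computed above. It is thin by Lemma 6(b).

3. Otherwise $A(a)$ is a giant on some $X\subseteq\Gamma_a$ with $|X|\ge\theta+2K$. No member of $\mathcal N(a)$ is closed, by $(*)$. None is broken, since Lemma 16 gives $w(A(a),c)\ge\theta$ for all $c\in\mathcal N(a)$. Every light final component contains a broken or closed factor, as its first inactive cluster shows. So $B(a)$ is not a whole component, and $h(a)$ exists. As $A(a)$ fixes $h(a)$, Lemma 16 gives a unique invariant injection $X\to\Gamma_{h(a)}$. Use it as the link.

In case 3 we must show $|\Omega(a)|\ge m^2/2$. The factor $a$ was neither broken nor closed in round $0$, so it drew an edge to some $b$ in that round. By Fact 4, $G_{a,b}$ is a giant on some $X_b\subseteq\Gamma_b$ with $|X_b|\ge\theta-L$. Let $Z$ be its kernel on $\Omega(a)$.

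The group $Z$ fixes every set $\sigma(\omega)\cap\Gamma_a$. These include all subsets of $\Gamma_a$ of some size between $1$ and $L$, so $Z$ fixes $\Gamma_a$ pointwise. It also lies in $A(a,\{a\})_b$, so it preserves the matching of the edge and fixes at least $\theta$ atoms of $\Gamma_b$. Thus $Z$ is not a giant on $X_b$.

By Fact 5, some $\omega\in\Omega(a)$ has a nonempty support $S\subseteq X_b$. Since $a$ is isolated, the $G_{a,b}$-orbit of the pair $(\sigma(\omega)\cap\Gamma_a,\,S)$ has length at least $|\Gamma_a||X_b|\ge m^2/2$. The orbit of $\omega$ is at least as long.

Aligned isomorphisms in $G_0$ preserve all the structures, and Lemma 17(ii) applies. The number of composition factors that it leaves is at most
$$tL^2+3L|\mathcal A|/\theta\le2|\mathcal A|/3 .$$

#### 3.4.4 Few factors

Assume $|\mathcal A|<4tL^2$. By Lemma 15, every member of $\mathcal A$ is isolated. Branch over the cosets of $M$ and translate. Treat all $h\in\mathcal A$ in parallel, as follows.

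The group $M$ is a giant on $\Gamma_h$. Let $S(\omega)\subseteq\Gamma_h$ be the support of $\omega$ for this action. For $U\subseteq\Gamma_h$ with $|U|\le K$, put
$$\Delta(U)=\{\omega:S(\omega)\cap U\ne\emptyset\}.$$
Since $M$ is transitive on $\Gamma_h$, we have $|\Delta(U)|\le KNL/\theta\le N/t$.

Color the tuples of at most $K$ distinct atoms of $\Gamma_h$, for both strings. Two tuples get the same color if an element of $M$ carries one to the other and matches the strings on their sets $\Delta$. This takes one batch of small calls.

If no twin class exceeds $0.99|\Gamma_h|$, Lemma 12 gives a thin pattern. Otherwise let $X$ be the large twin class. If $|X|<\theta+2K$, then $X$ is a thin pattern. Assume from now on that $|X|\ge\theta+2K$.

For $U\subseteq X$ with $k\le|U|\le K$, let $A(U)\le M$ be the subgroup preserving $U$ and $x|_{\Delta(U)}$. It induces $\mathrm{Sym}(U)$, because all orderings of $U$ have the same color. Let $s(o,U)\subseteq U$ be the support of an object $o$ for this action. If $U\subseteq U'$, the stabilizer of $U$ in $A(U')$ lies in $A(U)$. Therefore
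$$s(o,U)\subseteq s(o,U').\tag{1}$$

**The certificate does not grow.** Suppose that, for all $k$-element sets $T\subseteq X$, every position affected by $A(T)$ lies in $\Delta(T)$. By Fact 5, the subgroup $E_T\le A(T)$ fixing all positions outside $\Delta(T)$ is a giant on $T$. It consists of automorphisms of $x$.

The sets $S(\omega)$ include all subsets of $\Gamma_h$ of some size between $1$ and $L$. The group $E_T$ fixes those disjoint from $T$, so it fixes $\Gamma_h\setminus T$ pointwise. Together the groups $E_T$ thus induce at least $\mathrm{Alt}(X)$. Let $F$ be generated by these groups, over all $h$ that fall under this case. Lemma 18 gives a thin pattern on each such $h$.

**The certificate grows.** Otherwise some $A(T)$ affects a position $\omega\notin\Delta(T)$. We find a link.

Start with $U=T$. Whenever adding at most four atoms of $X\setminus S(\omega)$ to $U$ enlarges the largest affected block containing $\omega$, add them. The block at least doubles each time, so in the end $|U|\le k+4L$. Put $X'=X\setminus(U\cup S(\omega))$. Then $|X'|\ge\theta$.

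Apply Lemma 14(b) to the affected block of least level containing $\omega$. Its parent stays unaffected when at most four atoms of $X'$ are added to $U$. So we obtain a factor $b$ and an atom $z\in\Gamma_b\cap\sigma(\omega)$ such that:

- $s(z,U)\ne\emptyset$;
- $b$ is unaffected for every set obtained from $U$ by adding at most four atoms of $X'$.

Moreover $z\notin U\cup X'$. Indeed, the $M_\omega$-orbit of $z$ has length at most $L$, so $z\in\Gamma_h$ implies $z\in S(\omega)$.

We claim that $|s(z',U')|\le1$ for all $z'\in\Gamma_b$, whenever $U'$ is $U$ with at most two atoms of $X'$ added. Suppose not. Take any pair $\{i,i'\}\subseteq X'\setminus U'$, and put $U''=U'\cup\{i,i'\}$. The group $A(U'')_b$ is a giant on $U''$. By (1), some $z''\in\Gamma_b$ therefore has $i,i'\in s(z'',U'')$. Assign the pair to $z''$.

The pairs assigned to one $z''$ cover at most $L$ atoms. Otherwise, by (1), adding at most $L+2$ atoms to $U'$ would give $z''$ a support larger than $L$. Hence $\binom{|X'|-2}{2}\le mL^2$, which is false. This proves the claim.

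For $i\in X\setminus U$, put
$$Z_i=\{z'\in\Gamma_b: i\in s(z',U\cup\{i\})\}.$$
For $i\in X'$, the set $Z_i$ contains an image of $z$ under $A(U\cup\{i\})_b$. These sets are pairwise disjoint, by the claim and (1). So $|\Gamma_b|\ge|X'|\ge\theta$, and $b\in\mathcal A$.

Since $2|X'|>m$, one of these sets is a singleton. This excludes $b=h$, for then each $Z_i$ with $i\in X'$ would contain both $i$ and an image of $z$ outside $U\cup\{i\}$.

The group $M$ fixes $b$, and all tuples from $X$ of equal length have the same color. Hence the sets $Z_i$ are disjoint singletons for all $i\in X\setminus U$. They define a link from $h$ to $b$, which is canonical once $U$ and $b$ are individualized.

Every $h\in\mathcal A$ now has a thin pattern or a link to another member of $\mathcal A$. The links form a loopless digraph of out-degree at most one, which is $3$-colorable. Let $\mathcal S$ be a largest color class, and apply Lemma 17(i). As $L|\mathcal A|/\theta<1$, at most $2|\mathcal A|/3$ composition factors of degree at least $\theta+2K$ remain. We have made $t^{O(1)}$ individualizations in total. This completes the proof of Proposition 13. ∎

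### 3.5 The combined algorithm

*Proof of Theorem 2.* The algorithm has three stages.

**Stage 1: large factors acting on $\Omega$.** Start with $m=N$. While $m\ge d$, run the following phase. Set $\theta=\lfloor0.99m\rfloor+1$. Apply Proposition 13, continue in parallel with each resulting coset, and increase $\theta$ by $2K$. After $O(L)$ repetitions no factor of degree at least $\theta$ remains. At that point $\theta\le0.99m+O(KL)\le0.995m$, and we set $m=\theta$.

There are $O(L)$ phases, so this stage uses $O(L^3)$ batches of small calls. We solve these calls recursively. In every final branch, the current group $G$ induces on $\Omega$ a group with no section $\mathrm{Alt}(d+1)$.

**Stage 2: large factors in the kernel.** Let $Z$ be the kernel of $G$ on $\Omega$. Form the factors of $G$ in its action on $V$, and apply Lemma 15 with threshold $d+1$. For each isolated $a$, the image of $Z\cap M$ on the atoms of $\mathcal A$ contains $\mathrm{Alt}(\Gamma_a)$. Otherwise this simple normal subgroup of $M/M_1$ would be a section of $G^\Omega$.

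On each isolated $\Gamma_a$, choose a linear order with the last two atoms tied. Between two such orders of equal length there is exactly one isomorphism of each parity. So every element of $G$ can be corrected by an element of $Z\cap M$ to preserve all these orders, as at the end of the computation in Lemma 17. This is routine.

The stabilizer of the orders induces the same group on $\Omega$ as $G$. Its composition factors are those of $G$ without the isolated ones. After $O(L)$ repetitions we reach a subgroup $G^*$ with no section $\mathrm{Alt}(d+1)$, and
$$\mathrm{Iso}_G(x,y)=Z\cdot\mathrm{Iso}_{G^*}(x,y).$$

**Stage 3: the remaining group.** Apply Corollary 10 to $G^*$. Combine the answers of the branches by the identity in Proposition 13.

Let $T(N)$ be the time for $N$ positions. No recursive call is made when $N<d$, and in general
$$T(N)\le O(L^3)\,T(2N/t)+t^{O(1)}T_\cap .$$
The recursion has depth at most $\log N/\log(t/2)\le\varepsilon\log N/(12\log L)$. Hence $T(N)\le N^{\varepsilon/3}\,t^{O(1)}T_\cap$. Both $t^{O(1)}$ and $(3+\log t)^{\lceil\log_t n\rceil}$ are $(n+N)^{o(1)}$, so
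$$T(N)=O\big(\sqrt n\,(n+N)^\varepsilon\big).$$

Each of the $O(L^2)$ applications of Proposition 13, on each of at most $L$ levels, multiplies the number of processors by $\exp(t^{O(1)})$. The total is $\exp(t^{O(1)})=\exp(L^{O(1/\varepsilon)})$. ∎

*Proof of Theorem 1.* Let $G=\mathrm{Sym}(V)$ act on $\Omega=V\times V$, and let $x$ and $y$ be the adjacency matrices. Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. ∎

**Corollary 19.** *The bounds of Theorem 1 hold for String Isomorphism and for Coset Intersection in arbitrary permutation groups of degree $n$.*

*Proof.* For strings, take $\Omega=V$. To intersect $A\rho$ and $B\rho'$, let $A\times B$, a group of degree $2n$, act on $V\times V$. The pair $(a,b)$ carries the graph of the identity to the graph of $\rho\rho'^{-1}$ exactly when $a\rho=b\rho'$. ∎

## 4 Conclusion and remarks

For every fixed $\varepsilon>0$, a quasipolynomial number of processors suffices to solve Graph Isomorphism in time $O(n^{1/2+\varepsilon})$. The exponent in the processor bound grows as $\varepsilon$ decreases, and the total work exceeds the best sequential bounds.

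The square root comes only from Theorem 9. The rest of the algorithm reduces GI to $n^{\varepsilon}$ adaptive rounds of coset intersections, in groups of degree $n$ whose alternating sections have polylogarithmic degree. Any smaller exponent for that problem, with quasipolynomially many processors, would therefore carry over to all graphs. We leave open whether polylogarithmic time is possible.
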